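# Passing the Turn: The Opponent in the Stopping Game Is Worth One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient explanation of a ReLU network can be read off the equilibrium of a two-player Stopping Game, in which every negative weight hands the turn to the other player. That representation uses only the parity of the number of turn changes. We show that the number itself determines how many different explanations a network can give. Fix the input dimension $d$ and the depth $L$, and allow at most $k$ turn changes per trajectory. At width $n$, the maximal numbers of equilibrium policies, trajectory laws, gradient maps and linear regions are all
$$\Theta\big(n^{(d-1)L+k+1}\big).$$
The case $k=L-1$ is the classical count $\Theta(n^{dL})$, and the case $k=0$ settles the order of the count for input-convex networks. The lower bound comes from a simulation: every two-player game is, to any accuracy, a one-player game on the same neurons with one more input, restricted to a convex surface. In particular, a one-player network with $N$ neurons can realize all $2^N$ activation patterns in the plane, but at most $2N+1$ on a line.

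## 1 Introduction

Zimmermann et al. (2026) describe backward attribution through games played from the output of a network to its input. In their Stopping Game, built on that of Gaubert and Vlassopoulos (2025), each input selects an equilibrium. The equilibrium induces a law on trajectories, and the gradient is a projection of this law. Negative weights are the reason for having two players: the turn passes whenever a trajectory crosses one.

**Turn changes as a resource.** The Stopping Decomposition sorts paths by whether they cross an even or an odd number of negative weights. We keep the number. If the turn never passes, each trajectory is controlled by a single player. At the other extreme, the turn may pass at every layer. *How many different explanations can a game give if the turn passes at most $k$ times?*

**Consequences of the count.** Without the opponent, every pre-activation is convex and switches at most twice along a line. One might therefore expect depth to add little. This is true only for one input. Each layer multiplies the maximal count by order $n^{d-1}$ without the opponent, and each turn change restores one missing factor of $n$.

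**Contributions.**

*(i)* We determine the exponent for every dimension, depth and number of turn changes (Theorem 1). The upper bound allows arbitrary skip connections, and the lower bound uses none.

*(ii)* We show that one additional input replaces the opponent, without additional neurons (Theorem 2).

*(iii)* We bound the number of explanations along a line, and the Hellinger response to input noise, in terms of turn changes at any depth. Telgarsky's sawtooth separation also holds with turn changes in place of depth (Corollary 2).

## 2 Related Work

**Game views.** Gaubert and Vlassopoulos (2025) observe that positive weights reduce their game to a Markov decision process, and that optimal policy pairs describe linear regions. Zimmermann et al. (2026) add the Stopping Decomposition and compare trajectory laws by Hellinger distance. Neither work counts turn changes.

**Counting linear regions.** For fixed $d$ and $L$, the folding construction of Montúfar et al. (2014) gives $\Omega(n^{dL})$ regions, and Raghu et al. (2017) prove the matching upper bound. Serra et al. (2018) refine the constants. Telgarsky (2016) turns one-dimensional counts into depth separations, and Safran (2026) proves an exponential hierarchy between depths. These results do not restrict signs. We reuse the folding construction, and we follow Hanin and Rolnick (2019) in counting regions through their vertices at generic biases.

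**Input-convex networks.** One-player games with a nonnegative readout are the input-convex networks of Amos et al. (2017). Bakaev et al. (2025) prove depth lower bounds for them, and Hundrieser et al. (2026) show that they approximate quadratics inefficiently. The linear bound on a line is elementary and not new. For $d\ge2$, we know of no earlier determination of their region count. The loss of one power of $n$ on a convex surface is familiar from the zone theorem of Aronov et al. (1993).

**Removing negations.** Counting negations in Boolean circuits goes back to Markov (1958). Berkowitz (1982) showed that negated inputs have monotone substitutes on a slice of the cube. Theorem 2 is in this spirit, with one convex surface serving as the slice for all hidden layers. Zimmermann and Loho (2026) remove negative weights differently, using two streams coupled by maximum gates.

## 3 Turns in the Stopping Game

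A network has an input $x\in\mathbb R^d$ and $L$ layers of at most $n$ neurons. With $l(v)$ the layer of neuron $v$,
$$z_v=\ell_v(x)+\sum_{u:\,l(u)<l(v)}W_{uv}\,a_u,\qquad a_v=[z_v]^+,\qquad f=\ell(x)+\sum_v c_va_v ,$$
where $\ell_v$ and $\ell$ are affine. The network is *plain* if it has no skip connections: the input feeds only layer 1, each layer feeds only the next, and the readout sees only layer $L$.

**The game.** Play starts at the readout and moves toward the input. At a neuron, the player in turn stops or continues. After a continuation, a predecessor is drawn with probability proportional to the absolute weight, and a negative weight passes the turn.

By Zimmermann et al. (2026, Theorem 1), it is a subgame-perfect equilibrium for both players to follow the *policy*
$$\pi(x)=\big(\mathbf 1[z_v(x)>0]\big)_v .$$
The gradient of $f$ is a difference of two discounted occupation measures of the resulting trajectory law $\Pi_x$. Since the transitions do not depend on $x$, the policy determines the law. As $x$ varies,
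$$\#\text{gradient maps}\ \le\ \#\text{trajectory laws}\ \le\ \#\text{policies}.$$
The number of linear regions of $f$ is at most the number of policies, and at least the number of gradients attained on open sets. We need no other property of the game.

**Definition 1 (Turn rank).** The *rank* $\rho(v)$ is the largest number of negative weights on a directed path of neurons that has nonzero weights and ends at $v$. The *turn count* of the network is $\max_v\rho(v)$. A network with turn count $0$ is a *one-player network*.

Signs at the input and at the readout are not counted, because they do not lie between two decisions. The turn count is at most $L-1$, and
$$W_{uv}>0\ \Rightarrow\ \rho(u)\le\rho(v),\qquad W_{uv}<0\ \Rightarrow\ \rho(u)<\rho(v).\tag{1}$$

## 4 Counting Explanations

### 4.1 The Turn Law

**Theorem 1 (Turn law).** *Let $d,n,L\ge1$ and $0\le k\le L-1$. Put*
$$N=nL,\qquad D=(d-1)L+k+1 .$$

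*(i) Every network with input dimension $d$, at most $n$ neurons in each of $L$ layers, and turn count at most $k$ has at most $(22dN/D)^D$ policies.*

*(ii) If $n\ge\max\{2d,8\}$, some plain network of this kind, with nonnegative readout, has at least $(N/4D)^D$ different gradients, each attained on an open set.*

For fixed $d$, the maximal count is therefore $(\Theta(N/D))^D$, uniformly in $L$ and $k$. This is the form of the region count for $N$ hyperplanes in dimension $D$.

The upper bound follows each vertex of the region complex toward the input, exchanging one vanishing neuron at a time. Each exchange costs a factor of order $n$. Convexity lets an exchange bypass the ancestors of the removed neuron that share its rank, and this limits the number of exchanges to $D$. Appendix B gives the proof.

### 4.2 Eliminating the Opponent

Given any network, let $M=\max|W_{uv}|$ and $0<\eta\le\frac12$. We add an input $y$ and set $r_0=-y$. For $l=1,\dots,L$ and $v$ in layer $l$, define
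$$\tilde z_v=\ell_v(x)+\sum_uW_{uv}\tilde a_u+Mr_{l-1},\qquad \tilde a_v=[\tilde z_v]^+,\qquad r_l=\eta^{-1}r_{l-1}+\sum_{l(u)=l}\tilde a_u .\tag{2}$$
The $r_l$ abbreviate linear combinations of $y$ and the activations. They are not additional neurons.

**Theorem 2 (One input replaces the opponent).** *Equation (2) defines a one-player network on $\mathbb R^{d+1}$ with the same neurons and layers. For each $t$, the set $\{r_{L-1}=t\}$ is the graph of a convex piecewise linear function $g_t:\mathbb R^d\to\mathbb R$. For every compact $X\subset\mathbb R^d$ there is a constant $C$, independent of $\eta$, such that*
$$\big|\tilde z_v(x,g_t(x))-z_v(x)\big|\le C\eta\qquad\text{for all }v,\ x\in X,\ t\in[-\eta,0].$$

The term $Mr_{l-1}$ makes all weights into layer $l$ nonnegative. On the surface, the single number $y$ nearly cancels this term in every layer at once. Appendix C proves the theorem, and Appendix D derives Theorem 1(ii) from it.

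**Corollary 1 (One player in the plane).** *For every $N$, some one-player network on $\mathbb R^2$ with $N$ neurons has all $2^N$ policies. A one-player network with $N$ neurons has at most $2N+1$ policies on any line.*

## 5 Explanations Along a Line

Path methods such as Integrated Gradients probe a network along lines. Setting $d=1$ removes the depth from the exponent $D$. Below, $\mathrm H\in[0,1]$ is the Hellinger distance and $s_2(t)=1-|2t-1|$ is the tent map.

**Corollary 2 (Turn changes in place of depth).** *Consider a network of any depth with $N$ neurons and turn count $k$. Put $\Lambda=(22N/(k+1))^{k+1}$.*

*(i) Every line splits into at most $\Lambda$ intervals on which the trajectory law is constant.*

*(ii) If $x$ is uniform on $[0,1]^d$ and $h\in\mathbb R^d$, then $\mathbb E\,\mathrm H^2(\Pi_x,\Pi_{x+h})\le\Lambda\|h\|_1$.*

*(iii) If $d=1$ and $f$ approximates the $j$-fold iterate of $s_2$ on $[0,1]$ with uniform error below $\frac12$, then $N\ge\frac{k+1}{22}\,2^{j/(k+1)}$.*

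The iterate in (iii) is computed exactly by $2j$ neurons. Thus additional layers cannot remove the exponential cost of approximating it unless they also pass the turn. Both corollaries are proved in Appendix E.

## 6 Discussion & Conclusion

The two-player exponent in dimension $d$ is $dL$. The one-player exponent is $(d-1)L+1$ in the same dimension and $dL+1$ in the next. In this sense the opponent is worth one dimension, and Theorem 1 gives every intermediate case.

The results concern the worst case. A network with unconstrained signs usually has $k=L-1$, so the new information applies to sign-constrained architectures. The two bounds differ by a factor $O(d)$ in the base, which matters in high dimension. We do not know whether this factor can be removed. The simulation uses weights as large as $M\eta^{-(L-1)}$, and the regions it certifies lie along one surface. Some crowding is unavoidable, since few regions can meet any one line.

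**AI Use Statement.** This paper was written by an AI system. Its proofs have not been machine-checked.

## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- B. Aronov, M. Pellegrini, M. Sharir. On the zone of a surface in a hyperplane arrangement. *Discrete Comput. Geom.* 9, 1993.
- E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. Preprint, 2025.
- S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- S. Gaubert, Y. Vlassopoulos. ReLU and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582, 2025.
- B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.
- S. Hundrieser, I. Kong, J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. Preprint, 2026.
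- A. A. Markov. On the inversion complexity of a system of functions. *J. ACM* 5, 1958.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
- M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein. On the expressive power of deep neural networks. ICML, 2017.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- T. Serra, C. Tjandraatmadja, S. Ramalingam. Bounding and counting linear regions of deep neural networks. ICML, 2018.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- J. P. Zimmermann, J. Berend, G. Loho, S. Lapuschkin, W. Samek. Playing the network backward: a game-theoretic attribution framework. arXiv:2605.06212, 2026.
- J. P. Zimmermann, G. Loho. Hidden monotonicity: explaining deep neural networks via their DC decomposition. arXiv:2601.07700, 2026.

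# Supplementary Materials

## A Notation and Conventions

A neuron $u$ is an *ancestor* of $v$ if a nonempty directed path of nonzero weights leads from $u$ to $v$. Then $l(u)<l(v)$ and, by (1), $\rho(u)\le\rho(v)$.

A *witness* of a policy $\pi$ is an input $x$ with $\pi(x)=\pi$. It is *strict* if no pre-activation vanishes there.

For any binary vector $\pi$ indexed by the neurons, let $z_v^\pi$ be the affine function obtained by replacing every $a_u$ with $\pi_uz_u^\pi$.

**Lemma 1 (Linearization).** *Let $A$ be a set of neurons closed under taking ancestors. Consider the conditions "$z_u(x)\ge0$ if $\pi_u=1$, and $z_u(x)\le0$ if $\pi_u=0$", for all $u\in A$. They hold if and only if they hold with $z_u^\pi$ in place of $z_u$. In that case $z_u(x)=z_u^\pi(x)$ for all $u\in A$.*

*Proof.* Assume either version and induct on the layer. If $z_u=z_u^\pi$ at $x$ for all ancestors $u$ of $v$, the conditions give $a_u=\pi_uz_u^\pi$ there. Hence $z_v=z_v^\pi$ at $x$. ∎

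In particular, the witnesses of a policy form a convex set on which $f$ is affine.

## B The Upper Bound

### B.1 General Position

Choose one witness for each policy. Lower every bias in layer $l$ by $\epsilon^{L-l+1}$. At each witness this changes $z_v$ by $-\epsilon^{L-l(v)+1}(1+O(\epsilon))$. For small $\epsilon$, every witness therefore keeps its policy and becomes strict.

Choose a simplex $\Delta$ that contains the witnesses in its interior, and describe it by $d+1$ affine inequalities $z_w\ge0$. We call the indices $w$ *walls*, place them in layer $0$ without edges, and set $z_w^\pi=z_w$. A *node* is a neuron or a wall.

For fixed $\pi$, the gradients of the $z_v^\pi$ do not depend on the biases. Their constant terms are a unitriangular linear image of the biases of all nodes. If linearly dependent gradients belong to functions with a common zero, the biases must therefore satisfy a nontrivial linear equation. A further small perturbation avoids these finitely many equations, preserves the strict witnesses, and gives:

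> **(G)** For every $\pi$, any family of functions $z_v^\pi$ with a common zero has linearly independent gradients.

None of these changes affects the ranks.

By (G) and Lemma 1, at most $d$ nodes vanish at any point. Moreover, for every set $T$ of $d$ nodes,
$$Z(T)=\{x\in\Delta: z_v(x)=0\text{ for all }v\in T\}$$
is finite, since it contains at most one point for each policy. We call the points of these sets *vertices*.

**Lemma 2 (Policies and vertices).** *The number of policies of the original network is at most $2^d\sum_{|T|=d}|Z(T)|$.*

*Proof.* For each such policy $\pi$, the conditions of Lemma 1 on all neurons cut a nonempty polytope out of $\Delta$. At an extreme point of this polytope, $d$ nodes vanish. That point determines $\pi$ on all other neurons, so it arises from at most $2^d$ policies. ∎

### B.2 Exchanging a Vanishing Neuron

Order the neurons first by layer and then by rank, breaking ties arbitrarily. Let $T$ be a set of $d$ nodes that contains a neuron. Write $v$ for its largest neuron and $U=T\setminus\{v\}$.

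Let $B(T)$ consist of the nodes outside $T$ that are

- walls,
- ancestors of a neuron in $U$, or
- ancestors of $v$ of rank less than $\rho(v)$.

Every node of $B(T)$ lies in a layer below $l(v)$.

**Lemma 3 (Exchange).** $\ |Z(T)|\le2\sum_{u\in B(T)}|Z(U\cup\{u\})|$.

*Proof.* Write $B=B(T)$. Since $v$ lies in the highest layer of $T$, it is not an ancestor of any node in $U$. Hence the neurons of $B\cup U$ are closed under taking ancestors.

Let $p\in Z(T)$ and $\pi=\pi(p)$. No node of $B$ vanishes at $p$. Define
$$I_p=\{x:\ z_u(x)=0\text{ for }u\in U,\quad z_u(x)z_u(p)\ge0\text{ for }u\in B\}.$$
All walls belong to $B\cup U$, so $I_p\subset\Delta$. By Lemma 1, $I_p$ is cut out by the same conditions on the affine functions $z_u^\pi$. By (G), the $d-1$ equations define a line, and the inequalities are strict at $p$. Thus $I_p$ is a nondegenerate segment. Both its endpoints lie in
$$Q=\bigcup_{u\in B}Z(U\cup\{u\}).$$

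*Each segment contains at most two points of $Z(T)$.* The ancestors of $v$ of smaller rank lie in $B\cup U$, so their activations are affine on $I_p$. Let $w$ be $v$ or an ancestor of $v$ of the same rank. By (1), $z_w$ is on $I_p$ an affine function plus a nonnegative combination of activations of ancestors of that rank. Induction on the layer shows that $z_w$ is convex on $I_p$. If $z_v$ had three zeros there, it would vanish on an interval, contradicting the finiteness of $Z(T)$.

*There are at most $|Q|$ segments.* A segment is determined by the signs of $B$ at $p$. At an endpoint exactly one node of $B$ vanishes, and the others have the same signs as at $p$. So each point of $Q$ is an endpoint of at most two segments, while each segment has two endpoints. ∎

### B.3 The Length of a Run

A *step* replaces the largest neuron of $T$ by a node of $B(T)$. A *run* starts from a set of $d$ nodes and takes steps until only walls remain. Runs are finite because each replacement lies in a lower layer. No step increases the largest rank present.

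Suppose that $T$ contains a neuron, and none above layer $l$. Define
$$\Psi_l(T)=\max_S\Big(|S|+\min_{v\in S}\rho(v)\Big),$$
where $S$ ranges over the nonempty sets of neurons of $T$ that are singletons or lie in layer $l$.

**Lemma 4 (Length).** *Every run from such a set $T$ has at most $(d-1)(l-1)+\Psi_l(T)$ steps.*

*Proof.* We induct on $l$ and write $\Psi=\Psi_l(T)$. Let $v_1,\dots,v_m$ be the neurons of $T$ in layer $l$, in decreasing order; possibly $m=0$. The first $m$ steps replace them by nodes $u_1,\dots,u_m$, giving a set $T'$. The sets $\{v_1,\dots,v_i\}$ and the singletons show that
$$\rho(v_i)\le\Psi-i,\qquad \rho(v)\le\Psi-1\ \text{ for every neuron }v\in T.\tag{3}$$

If $T'$ contains no neuron, the run has $m\le\Psi$ steps. This covers $l=1$. Otherwise $l\ge2$, and by induction it suffices to prove
$$\Psi_{l-1}(T')\le\Psi+d-1-m.\tag{4}$$
We check both kinds of sets $S\subset T'$.

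*Sets in layer $l-1$.* Suppose $u_i$ lies in layer $l-1$. The only neurons present at step $i$ of which it can be an ancestor are $v_i,\dots,v_m$. So it is an ancestor of $v_i$ of smaller rank, or an ancestor of some $v_j$ with $j>i$. In both cases (3) gives
$$\rho(u_i)\le\Psi-i-1 .$$
Let $S$ contain $q$ of the nodes $u_i$. Then $|S|\le d-m+q$. If $q\ge1$, one of these nodes has index at least $q$, so $\min_S\rho\le\Psi-q-1$. If $q=0$, the same inequality follows from (3). Adding the two bounds gives $|S|+\min_S\rho\le\Psi+d-1-m$.

*Singletons.* If $m\le d-1$, it is enough that all ranks remain at most $\Psi-1$. If $m=d$, then after the first step all ranks are at most $\Psi-2$. Indeed, this holds for $v_2,\dots,v_d$ by (3), and $u_1$ is a wall, an ancestor of one of them, or an ancestor of $v_1$ of smaller rank. Later steps preserve the bound. This proves (4). ∎

### B.4 Proof of Theorem 1(i)

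We have $\Psi_L(T)\le d+k$. By Lemma 4, every run has at most
$$(d-1)(L-1)+d+k=D$$
steps. Any $d$ walls have at most one common zero. Iterating Lemma 3 therefore bounds $\sum_T|Z(T)|$ by the sum of $2^s$ over all runs, where $s$ is the number of steps.

To count runs, follow each initial node through its successive replacements. This gives $d$ chains with strictly decreasing layers, which end in distinct walls and contain $s$ neurons in total. The chains determine the run, since the neuron to be replaced is always the largest one present.

There are $d+1$ choices for the final set of walls, and we label the chains by these walls. We then choose $s$ of the $dL$ pairs (chain, layer), and one neuron for each pair. By Lemma 2, the number of policies is at most
$$2^d(d+1)\sum_{s=0}^{D}\binom{dL}{s}(2n)^s\ \le\ 4^D(2n)^D\Big(\frac{edL}{D}\Big)^D\ \le\ \Big(\frac{22dN}{D}\Big)^D .$$
Here we used $d\le D\le dL$, $\ 2^d(d+1)\le4^d$ and $8e<22$. ∎

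## C Proof of Theorem 2

Unrolling (2) gives
$$r_l=-\eta^{-l}y+\sum_{l(u)\le l}\eta^{\,l(u)-l}\,\tilde a_u .$$
For $l(u)<l(v)$, the new weight from $u$ to $v$ is therefore
$$W_{uv}+M\eta^{\,l(u)-l(v)+1}\ \ge\ W_{uv}+M\ \ge\ 0 .$$
So the new network has one player.

By induction on the layer, every $\tilde a_v$ is convex in $(x,y)$ and nonincreasing in $y$. Hence $r_{L-1}$ is convex and piecewise linear, with slope at most $-\eta^{-(L-1)}$ in $y$. The equation $r_{L-1}(x,y)=t$ thus has a unique solution $y=g_t(x)$. The epigraph of $g_t$ is the convex polyhedron $\{r_{L-1}\le t\}$.

Now let $x\in X$, $t\in[-\eta,0]$ and $y=g_t(x)$. Put $S_l=\sum_{l(u)=l}\tilde a_u\ge0$. Reading (2) backward,
$$r_{L-1}=t,\qquad r_{l-1}=\eta\,(r_l-S_l).\tag{5}$$
It follows that $r_l\le0$ for all $l\le L-1$. Consequently
$$\tilde a_v\le|\ell_v(x)|+\sum_u|W_{uv}|\,\tilde a_u .$$
Induction on the layer bounds every $S_l$ by a constant $S$ that depends only on the original network and on $X$.

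Since $\eta\le\frac12$, backward induction in (5) gives $|r_l|\le2\eta(1+S)$ for $0\le l\le L-1$. At this point of the surface, (2) is therefore the original forward pass with each bias changed by at most $2M(1+S)\eta$. The original pre-activations are Lipschitz functions of the biases, with a constant that depends only on $W$. This proves the estimate. ∎

## D The Lower Bound

### D.1 Folding

We use the sawtooth of Montúfar et al. (2014),
$$s_p(t)=p[t]^++2p\sum_{i=1}^{p-1}(-1)^i\,[t-i/p]^+ .$$
It maps each of the $p$ intervals $(i/p,(i+1)/p)$ affinely onto $(0,1)$. Its $p$ neurons have different sign patterns on these intervals.

A *folding layer* on $m$ coordinates has $mp$ neurons and applies $s_p$ to each coordinate. The linear combination that defines $s_p$ is formed by the next layer. Under $j$ folding layers, each point of $(0,1)^m$ has $p^{mj}$ preimages. These are strict witnesses of distinct policies.

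### D.2 Many Policies

We leave one place free in each layer for Appendix D.3.

**The case $d\ge2$.** Put $p=\lfloor(n-1)/d\rfloor$ and $J=L-k\ge1$. The construction has four steps.

1. *Eliminate the opponent.* Take $J$ folding layers on $d-1$ coordinates, with their $p^{(d-1)J}$ strict witnesses, and apply Theorem 2. For small $\eta$, each witness $x$ keeps its strict signs at $(x,g_t(x))$ for all $t\in[-\eta,0]$.

2. *Cut across the surface.* Add to layer $J$ the $p-1$ neurons with pre-activations $r_{J-1}+i\eta/p$, for $1\le i\le p-1$. Their weights from other neurons are nonnegative. The values $t=-(i+\frac12)\eta/p$, for $0\le i\le p-1$, give them $p$ different strict patterns. We now have a one-player network on $\mathbb R^d$ with strict witnesses of $p^{(d-1)J+1}$ policies.

3. *Remove the skip connections.* In each layer $l<J$, add a neuron with pre-activation $r_{l-1}+K$, where $K$ makes it positive at all witnesses. Near the witnesses, $r_l$ is then a constant plus a nonnegative combination of the activations in layer $l$. Using this expression in layer $l+1$ gives a plain one-player network with the same pre-activations there.

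4. *Use the turn changes.* Change the input coordinates affinely so that the witnesses lie in $(0,1)^d$. Prepend $k$ folding layers on $d$ coordinates. Negative weights between neurons can now enter only layers $2,\dots,k+1$, so the turn count is at most $k$. Each witness has $p^{dk}$ strict preimages with distinct policies.

Every layer has at most $dp\le n-1$ neurons, and the number of policies with strict witnesses is at least
$$p^{\,dk+(d-1)(L-k)+1}=p^D .$$
Since $n\ge2d$, we have $p\ge(n-d)/d\ge n/(2d)$. Also $N/D\le n/(d-1)\le2n/d$. Hence $p\ge N/(4D)$.

**The case $d=1$.** Put $b=\lfloor L/(k+1)\rfloor$ and $p=(n-4)b$. Use $k+1$ blocks of $b$ layers. Each block evaluates the $p$ neurons of $s_p$ at its input $t\in(0,1)$, with $n-4$ of them in each layer.

Three further neurons per layer carry $t$ and two partial sums: one for the positive terms of $s_p$ and one for the absolute values of its negative terms. We add $1$ to each sum to keep it strictly positive.

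All weights inside a block are nonnegative. The first layer of the next block forms $s_p(t)$, at the cost of one turn change. The turn count is at most $k$, and $p^{k+1}=p^D$ policies have strict witnesses. Any remaining layers are left empty for now. Since $n\ge8$,
$$p\ge\frac n2\cdot\frac{L}{2(k+1)}=\frac N{4D}.$$

### D.3 Different Policies Give Different Gradients

Give each neuron constructed so far a coefficient $c_v>0$. In every layer $l\ge2$, use the free place for a neuron that computes
$$1+\sum_{l(v)<l}c_va_v$$
from the preceding layer. These neurons are always active, use nonnegative weights, and do not increase the turn count. A plain nonnegative readout then computes $f=\sum_vc_va_v$, up to a constant.

Let $x$ and $x'$ be strict witnesses of different policies $\pi$ and $\pi'$. Choose a neuron $v$ in the lowest layer where the policies differ. Then $z_v^\pi=z_v^{\pi'}$. This affine function is positive at one witness and negative at the other, so it is not constant. Hence $\nabla a_v(x)\ne\nabla a_v(x')$.

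Therefore $\nabla f(x)-\nabla f(x')$ is a nonzero linear function of $c$. Choose $c>0$ outside the finitely many resulting kernels. All $p^D$ witnesses then have different gradients, and $f$ is affine near each of them. This proves Theorem 1(ii). ∎

## E Proofs of the Corollaries

**Corollary 1.** On $\mathbb R$, define
$$t_1=x,\qquad z_j=t_j-\tfrac12,\qquad t_{j+1}=2t_j-4a_j\qquad(1\le j\le N).$$
This is a network with one neuron per layer and with skip connections. For $x\in[0,1]$ it satisfies $t_{j+1}=s_2(t_j)$. The $2^N$ solutions of $t_{N+1}=\frac12$ in $(0,1)$ are strict witnesses of all $2^N$ policies. Theorem 2 with small $\eta$ transfers them to a one-player network in the plane.

In a one-player network, every $z_v$ is convex. On a line, $\mathbf 1[z_v>0]$ therefore changes at most twice, which allows at most $2N+1$ policies. ∎

**Corollary 2.** *(i)* Restriction to a line leaves the weights between neurons unchanged. Place each neuron in its own layer, and apply Theorem 1(i) with $d=n=1$ and $L=N$. There are at most $\Lambda$ policies on the line, and the witnesses of each form an interval.

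*(ii)* Move from $x$ to $x+h$ one coordinate at a time. For the $i$th move, condition on all coordinates of $x$ except $x_i$. By (i), the move changes the policy with probability at most $\Lambda|h_i|$. If no move changes the policy, then $\mathrm H=0$, and otherwise $\mathrm H^2\le1$. A union bound gives the claim.

*(iii)* The iterate alternates between $0$ and $1$ at the points $i/2^j$. So $f$ lies alternately below and above $\frac12$ at these points, and it has at least $2^j$ affine pieces. Since $f$ is affine on each policy interval, $2^j\le\Lambda$. Solving for $N$ gives the claim. ∎
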